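# APPROXIMATING MANY INEQUALITIES BY FEW: AGGREGATION, HARDNESS AND INFERENCE

Claude

*Autonomous unpublished manuscript*

An identified set is often given by a long list of linear inequalities. Suppose that, over a polyhedral parameter space, their largest violation can be reproduced within λ by s unknown affine functions. We show that a normalized form of Luo and Wang's linear program for inequality selection can be rounded, in deterministic polynomial time, to at most (1+δ)s weighted averages of the inequalities, with error O(δ⁻⁵λ log 2s). No separation or conditioning assumption is needed, and the bounds do not depend on the dimension. The same guarantee holds for approximating a polytope by one with few facets, up to a small dilation.

Unless NP has randomized quasi-polynomial-time algorithms, no efficient method can replace log s by a smaller power of log s, even with polylogarithmically more inequalities. Under the same hypothesis, selecting a subset of the inequalities is far harder than averaging them. We derive finite-sample confidence sets for noisy systems and for the Core Determining Class problem.

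*Keywords*: Core Determining Class, Approximate Sparsity, Linear Programming, Polytope Approximation, Hardness of Approximation

## 1. Introduction.

Suppose a model restricts a parameter v through m linear inequalities, and m is too large for convenient inference. The leading example is a bipartite graph linking unobserved events to observed outcomes, where Artstein (1983) gives one inequality for each set of events. Luo and Wang (2016, 2017) determine which of these inequalities are irredundant. They also observe that many irredundant inequalities are almost implied by others, so a much smaller system may be nearly as informative.

To find such a system, they minimize the sum of the column maxima of a matrix of Farkas multipliers, by analogy with the Dantzig selector of Candès and Tao (2007). Their bound on the number of selected inequalities requires exact sparsity, and it requires each irredundant inequality to be well separated from the rest. The analogy suggests a stronger goal. Can an efficient procedure compete with the best small description of an arbitrary system, at only a logarithmic cost?

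We show that it can, provided it may average inequalities.

(1) We round a normalized form of their program. If s affine functions approximate the largest violation within λ, we find (1+δ)s averages that approximate it within O(δ⁻⁵λ log 2s). This also gives a dimension-free guarantee for approximating a polytope with few facets, when the resulting relative error is at most one.

(2) We show that the logarithm is nearly optimal. For the linear program, a loss of order log s/log log s is unavoidable. Under a standard complexity hypothesis, no polynomial-time method achieves a loss of (log s)^{1−γ} for any γ>0.

(3) Under the same hypothesis, we show that no polylogarithmic guarantee is possible for selecting a subset of the inequalities.

(4) We construct confidence sets from noisy inequalities without a separation condition. In the bipartite graph model, it suffices to estimate each outcome probability within a factor of two when choosing the inequalities.

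The closest algorithmic work concerns nested polytopes. The methods of Clarkson (1993) and Brönnimann and Goodrich (1995) preserve the accuracy but lose a factor O(d² log s) in size in dimension d. Dobbins, Holmsen and Miltzow (2019) survey this literature. For points in the Euclidean unit ball whose convex hull is within ε of the hull of s of them, Blum, Har-Peled and Raichel (2016) find O(s/ε^{2/3}) points with error O(ε^{1/3}), or O(sε⁻² log m) points with error O(ε). Our size factor, 1+δ, depends on neither the dimension nor the accuracy.

Similar linear programs are used in nonnegative matrix factorization by Esser et al. (2012), Bittorf et al. (2012) and Gillis and Luce (2014). The recovery guarantees there require a well-conditioned factor.

In econometrics, Galichon and Henry (2011) study core determining classes, and Beresteanu, Molchanov and Molinari (2011) describe identified sets by support functions. The moment selection of Andrews and Soares (2010) discards inequalities that are slack at a given parameter value. We seek one system that serves all parameter values.

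Section 2 defines approximate sparsity. Section 3 gives the procedure and the main theorem, and Section 4 gives the lower bounds. Section 5 treats noise and the Core Determining Class problem. Section 6 concludes. Proofs are in the appendices.

## 2. Approximate Sparsity.

Let V ⊂ ℝᵈ be a nonempty polyhedron, given by inequalities. It holds the maintained restrictions on v, which we do not count. For an m×d matrix M and a vector b, put

$$f(v)=Mv-b,\qquad F(v)=\max_j f_j(v),\qquad Q=\{v\in V:F(v)\le0\}.$$

Statements about running time assume rational input.

**Definition 2.1 (Sparsity of a system).** *If affine functions a₁,…,a_r satisfy aᵢ ≤ F on V, their error is* $\sup_V(F-\max_i a_i)$. *Let s(λ) be the smallest r for which error at most λ is possible.*

The aᵢ are arbitrary and need not come from the system. An *average* is a function q·f, where q is a probability vector. Every average gives an inequality q·f(v) ≤ 0 that is valid on Q.

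**Example 1.** Let 0<λ<1, f_j(v) = −v_j and V = {v∈[0,1]ᵐ : Σv_j ≤ λm}. The uniform average has error at most λ, so s(λ)=1. Any nonempty subset of at most λm of the f_j has error 1, attained at its indicator vector.

Our second notion concerns the set alone. For a polytope with a given interior point, multiplication by a scalar denotes dilation about that point.

**Definition 2.2 (Sparsity of a polytope).** *For a bounded polytope Q with a given interior point, s_Q(ε) is the least number of facets of a polytope Q′ with Q ⊂ Q′ ⊂ (1+ε)Q.*

## 3. A General Aggregation Procedure.

### 3.1. *The linear program.*

Procedure ℛ(λ):

$$\min_\Pi\ \sum_{k=1}^m\max_j\Pi_{jk}$$

subject to:

$$(1)\ \Pi\ge0,\ \Pi\mathbf 1=\mathbf 1,\qquad (2)\ \Pi f(v)\ge f(v)-\lambda\mathbf 1\ \text{ for all }v\in V.$$

Denote its value by N(λ). If V = {v : Ev ≤ e}, Farkas' Lemma makes (2) equivalent to the existence of Ξ ≥ 0 with

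$$(I-\Pi)M=\Xi E,\qquad \Xi e\le(I-\Pi)b+\lambda\mathbf 1.$$

So ℛ(λ) is a linear program of polynomial size. For V = ℝᵈ₊, (2) reads ΠM ≥ M and Πb ≤ b+λ**1**. This is Luo and Wang's program, with rows normalized to sum to one and a simpler tolerance term.

**Lemma 1.** *Error at most λ is attained by s(λ) averages. Moreover, N(λ) ≤ s(λ).*

The main theorem is a converse. Throughout, δ∈(0,1] is rational and

$$K(s)=C\delta^{-5}\log(2s),$$

where C is a sufficiently large absolute constant.

**Theorem 1 (Rounding).** *Given any system and λ ≥ 0, a deterministic polynomial-time algorithm finds at most (1+δ)N(λ) averages with error at most K(N(λ))λ. In particular, it uses at most (1+δ)s(λ) averages and has error at most K(s(λ))λ.*

**Corollary 1 (Polytopes).** *Let Q be a bounded polytope, given by inequalities and an interior point. Given ε ≥ 0, write s = s_Q(ε) and suppose K(s)ε ≤ 1/2. In polynomial time one can find Q′ with at most (1+δ)s facets such that*

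$$Q\subset Q'\subset(1+2K(s)\varepsilon)\,Q.$$

### 3.2. *The rounding algorithm.*

A feasible Π is the transition matrix of a Markov chain on the inequalities. For each v, the slack D(j) = F(v)−f_j(v) is nonnegative, and one step of the chain raises its expectation by at most λ. Theorem 1 therefore follows from a statement about Markov chains.

**Proposition 1.** *Let P be a stochastic matrix and* $N=\sum_k\max_jP_{jk}$. *In polynomial time one can find at most (1+δ)N probability vectors qᵢ such that, for every λ ≥ 0 and every vector D with min D = 0 and PD ≤ D+λ**1**,*

$$\min_i\ q_i\cdot D\le K(N)\lambda.$$

We write P_x for row x of P, viewed as a measure, and ‖·‖ for total variation distance. Set

$$\eta=\frac{\delta}{14000},\qquad \xi=\frac{\eta\delta}{100},\qquad \ell=\lceil\log_2 2N\rceil,\qquad T=\lceil100\ell/\xi^2\rceil,$$

$$G=\frac1T\sum_{t\ge0}\Bigl(1-\frac1T\Bigr)^tP^{t+1},\qquad \rho=PG=GP.$$

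Thus G runs the chain for a geometric number of steps with mean T.

**Definition 3.1.** *A state x is stable if* $\sum_zP_{xz}\|G_z-\rho_x\|\le\xi$. *For stable x, let q_x be ρ_x conditioned on*

$$E_x=\bigl\{k:\ P_x(\{z:G_{zk}\ge\rho_{xk}/2\})\ge3/4\bigr\}.$$

**Algorithm 1.**

1. Solve ℛ(λ) and call the solution P.
2. Compute G, ρ and the stable states.
3. Choose a maximal set Y of stable states whose rows ρ_y are pairwise more than η/16 apart.
4. Choose a set I of stable states by the greedy rule of Lemma 6.
5. Return the averages q_x·f for x∈I.

The objective bounds by log N the information that the chain retains about its starting point. Over order log N steps, a typical step therefore loses little information. We use this once to cluster the starting points, and again to find states that serve many clusters.

Comment 3.1. The information argument is in the spirit of the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). The construction of q_x adapts the classical argument for minorizing measures (Jain and Jamison, 1967; see also Aldous, Lovász and Winkler, 1997). The greedy rule uses pessimistic estimators (Raghavan, 1988).

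Comment 3.2. The constant C from our proof is very large. We make no claim about performance at moderate problem sizes.

## 4. Limits of Aggregation and Selection.

**Theorem 2 (Lower bounds).**

*(1) There is c>0 such that, for arbitrarily large N, some system has*

$$N(1)\le N\qquad\text{and}\qquad s\Bigl(\frac{c\log N}{\log\log N}\Bigr)>N\log N.$$

*For (2) and (3), assume* $\mathrm{NP}\not\subset\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, *and fix γ∈(0,1) and C′>0.*

*(2) Given a system, λ and k, no polynomial-time algorithm distinguishes*

$$s(\lambda)\le k\qquad\text{from}\qquad s\bigl(\lambda(\log k)^{1-\gamma}\bigr)>k(\log k)^{C'}.$$

*The same holds for polytopes, with s_Q in place of s.*

*(3) Put* $L=2^{(\log k)^{1-\gamma}}$. *No polynomial-time algorithm distinguishes systems in which some k of the f_j have error at most λ from systems in which every subset of at most Lk of them has error greater than Lλ.*

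Under the stated hypothesis, Theorems 1 and 2(2) determine the optimal exponent of the logarithm: it is one. Part (3) explains why the procedure averages.

The proof of (2) draws on the layered reductions of Chuzhoy et al. (2005) and on the use of large girth by Dinitz, Kortsarz and Raz (2016).

## 5. Inference, with Application in the Core Determining Class Problem.

### 5.1. *Noisy inequalities.*

Suppose we observe an estimate b̂ of b. The next statements are deterministic. They give confidence sets of level 1−α whenever the assumed noise bound holds with probability 1−α.

**Theorem 3 (Oracle inequalities).** *Fix ε ≥ 0.*

*(1) Suppose |b̂_j−b_j| ≤ λ_n for all j, and let s = s(ε). Run Algorithm 1 on (M,b̂) with λ = ε+2λ_n. The matrix W of averaging weights has at most (1+δ)s rows, and*

$$Q\subset\{v\in V:WMv\le W\hat b+\lambda_n\mathbf 1\}\subset\{v\in V:F(v)\le(K(s)+1)\lambda\}.$$

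*(2) Suppose Q = {v : Mv ≤ b} is bounded, a known point v₀ has Mv₀<b, and |b̂_j−b_j| ≤ ε_n(b_j−M_jv₀) for all j. Let s = s_Q(ε) and ε′ = 4(ε+ε_n), with dilations about v₀. If K(s)ε′ ≤ 1/2, one can compute from (M,b̂), in polynomial time, a polytope Q′ with at most (1+δ)s facets and*

$$Q\subset Q'\subset(1+4K(s)\varepsilon')\,Q.$$

Comment 5.1. With s₀ irredundant inequalities, Theorem 2 of Luo and Wang (2016) needs s₀ times the noise level to be small relative to the least separation. Part (2), with ε=0, needs only ε_n log 2s₀ to be small. It does require an interior point, and it approximates the set without recovering the irredundant inequalities themselves.

### 5.2. *The Core Determining Class problem.*

Let (𝒰,𝒴,φ) be a connected bipartite graph with at least two events, and let μ be a strictly positive distribution on the outcomes 𝒴. By Artstein's theorem, the identified set is

$$Q(\mu)=\{v\ge0:\ v(\mathcal U)=1,\ v(A)\le\mu(\varphi(A))\ \ \forall A\subset\mathcal U\}=\sum_y\mu(y)\Delta_y,$$

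where Δ_y is the simplex of distributions on φ⁻¹(y).

We work in the hyperplane v(𝒰)=1 and dilate about c_μ = Σ_y μ(y)·Unif(φ⁻¹(y)). This point is interior because the graph is connected. For h:𝒰→[0,1], put $h^*(y)=\max_{u\in\varphi^{-1}(y)}h(u)$.

**Definition 5.1.** *A finite family ℋ of such functions is ε-determining for μ if*

$$\{v:\ v(\mathcal U)=1,\ h\cdot v\le\mu\cdot h^*\ \ \forall h\in\mathcal H\}\subset(1+\varepsilon)Q(\mu).$$

Indicator functions give Artstein's inequalities. Any nontrivial valid inequality can be normalized and tightened to this form, so the least size of such a family is $s_{Q(\mu)}(\varepsilon)$.

Luo and Wang prove that the exact Core Determining Class does not depend on μ. An approximate form of this invariance gives the next result.

**Theorem 4.** *Let* $s=s_{Q(\mu)}(\varepsilon)$ *with K(s)ε ≤ 1/8. Take two independent i.i.d. samples from μ, each of size*

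$$n\ge\frac{8\log(2|\mathcal Y|/\alpha)}{\min_y\mu(y)},$$

*with empirical distributions μ̂ and μ̂′. Obtain ℋ by applying Corollary 1 to Q(μ̂) at accuracy 4ε. Put* $t=\sqrt{\log(2|\mathcal H|/\alpha)/(2n)}$. *With probability at least 1−2α:*

*(1) |ℋ| ≤ (1+δ)s, and ℋ is 32K(s)ε-determining for μ.*

*(2) The set* $\{v:v(\mathcal U)=1,\ h\cdot v\le\hat\mu'\cdot h^*+t\ \ \forall h\in\mathcal H\}$ *contains Q(μ). Each of its points satisfies* $h\cdot v\le\mu\cdot h^*+2t$ *for all h∈ℋ.*

The required sample size does not depend on ε, and the critical value grows with log s instead of log m. The running time is polynomial in the length of the list describing Q(μ̂), for example the exact Core Determining Class with the sign constraints. That list may be exponential in |𝒰|.

## 6. Conclusion.

The Farkas-multiplier program measures how many inequalities a system needs, up to a factor 1+δ in number and a logarithmic factor in accuracy. Its solution can be rounded efficiently if inequalities may be averaged. Under a standard complexity hypothesis, neither the exponent of the logarithm nor the use of averages can be avoided. A log log s gap between Theorems 1 and 2(1) remains open, as does a rounding rule with practical constants.

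## 7. Reference.

Aldous, D., Lovász, L., Winkler, P. (1997). Mixing times for uniformly ergodic Markov chains. Stochastic Processes and their Applications, 71.

Andrews, D. W. K., Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. Econometrica, 78.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998). Proof verification and the hardness of approximation problems. Journal of the ACM, 45.

Artstein, Z. (1983). Distributions of random sets and random selections. Israel Journal of Mathematics, 46.

Benjamini, I., Duminil-Copin, H., Kozma, G., Yadin, A. (2015). Disorder, entropy and harmonic functions. Annals of Probability, 43.

Beresteanu, A., Molchanov, I., Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. Econometrica, 79.

Bittorf, V., Recht, B., Ré, C., Tropp, J. (2012). Factoring nonnegative matrices with linear programs. arXiv:1206.1270.

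Blum, A., Har-Peled, S., Raichel, B. (2016). Sparse approximation via generating point sets. SODA; arXiv:1507.02574.

Brönnimann, H., Goodrich, M. (1995). Almost optimal set covers in finite VC-dimension. Discrete and Computational Geometry, 14.

Candès, E., Tao, T. (2007). The Dantzig selector. Annals of Statistics, 35.

Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R., Naor, J. (2005). Asymmetric k-center is log* n-hard to approximate. Journal of the ACM, 52.

Clarkson, K. (1993). Algorithms for polytope covering and approximation. WADS.

Dinitz, M., Kortsarz, G., Raz, R. (2016). Label cover instances with large girth and the hardness of approximating basic k-spanner. ACM Transactions on Algorithms, 12.

Dobbins, M., Holmsen, A., Miltzow, T. (2019). A universality theorem for nested polytopes. arXiv:1908.02213.

Esser, E., Möller, M., Osher, S., Sapiro, G., Xin, J. (2012). A convex model for nonnegative matrix factorization and dimensionality reduction on physical space. IEEE Transactions on Image Processing, 21.

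Feige, U. (1998). A threshold of ln n for approximating set cover. Journal of the ACM, 45.

Galichon, A., Henry, M. (2011). Set identification in models with multiple equilibria. Review of Economic Studies, 78.

Gillis, N., Luce, R. (2014). Robust near-separable nonnegative matrix factorization using linear optimization. Journal of Machine Learning Research, 15.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58.

Jain, N., Jamison, B. (1967). Contributions to Doeblin's theory of Markov processes. Zeitschrift für Wahrscheinlichkeitstheorie, 8.

Kaimanovich, V., Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. Annals of Probability, 11.

Luo, Y., Wang, H. (2016). Core determining class: construction, approximation and inference. Working paper.

Luo, Y., Wang, H. (2017). Core determining class and inequality selection. American Economic Review, 107(5), 274–277.

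Raghavan, P. (1988). Probabilistic construction of deterministic algorithms. Journal of Computer and System Sciences, 37.

Raz, R. (1998). A parallel repetition theorem. SIAM Journal on Computing, 27.

## 8. Appendix A: Proofs in Section 3.

**Proof of Lemma 1.** By linear programming duality, if the maximum of finitely many affine functions is nonnegative on V, then so is some convex combination of them.

Let a₁,…,a_s have error at most λ. Since max_k(f_k−aᵢ) ≥ 0, there is a stochastic s×m matrix B with a ≤ Bf on V. This proves the first claim. Since maxᵢ(aᵢ−f_j+λ) ≥ 0, there is a stochastic m×s matrix A with Aa ≥ f−λ**1** on V. Then Π = AB is feasible, and

$$\sum_k\max_j\Pi_{jk}\le\sum_k\sum_iB_{ik}=s.\qquad\square$$

For Proposition 1, put g_k = max_j P_{jk} and ḡ = g/N. Every row of P, G and ρ is bounded by g, so its relative entropy KL(·‖ḡ) lies in [0,ℓ]. We also have

$$G=\tfrac1TP+(1-\tfrac1T)\rho.\tag{8.1}$$

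We use Pinsker's inequality in the form $\|p-q\|\le\sqrt{\mathrm{KL}(p\|q)/2}$.

**Lemma 2.** *For every y, the stable states have G_y-measure at least 9/10.*

*Proof.* Let Ψ(x) = KL(G_x‖ḡ) and J(x) = Σ_z P_{xz}KL(G_z‖ρ_x). Since ρ_x = Σ_z P_{xz}G_z,

$$(P\Psi)(x)=J(x)+\mathrm{KL}(\rho_x\|\bar g).$$

Convexity and (8.1) give Ψ(x) ≤ ℓ/T+KL(ρ_x‖ḡ). Hence J ≤ PΨ−Ψ+ℓ/T.

By (8.1), GP−G = (ρ−P)/T, so G(PΨ−Ψ) ≤ ℓ/T. Thus GJ ≤ 2ℓ/T. The inequalities of Pinsker and Jensen give

$$\sum_xG_{yx}\sum_zP_{xz}\|G_z-\rho_x\|\le\sqrt{\ell/T}\le\xi/10.$$

Markov's inequality finishes the proof. □

**Lemma 3.** *If x is stable, then q_x is well defined. For every set S with P_x(S) ≥ 1/2,*

$$q_x\le16\sum_{z\in S}P_{xz}G_z.$$

*Proof.* For k∉E_x we have Σ_z P_{xz}(ρ_{xk}−G_{zk})₊ ≥ ρ_{xk}/8. Summing over k gives ρ_x(E_xᶜ) ≤ 8ξ ≤ 1/2. So q_x exists and q_x ≤ 2ρ_x.

For k∈E_x, the set {z∈S : G_{zk} ≥ ρ_{xk}/2} has P_x-measure at least 1/4. Therefore Σ_{z∈S}P_{xz}G_{zk} ≥ ρ_{xk}/8 ≥ q_x(k)/16. □

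**Lemma 4.** *The set Y of Algorithm 1 has at most (1+δ/2)N elements.*

*Proof.* The sets B_y = {z : ‖G_z−ρ_y‖ ≤ η/32}, for y∈Y, are disjoint. By stability,

$$g(B_y)\ge P_y(B_y)\ge1-32\xi/\eta\ge1-\delta/3.$$

So |Y| ≤ N/(1−δ/3) ≤ (1+δ/2)N. □

The next quantity measures how large a multiple of P_x fits, for the most part, under ρ_y. Put

$$w_{yx}=\max\bigl\{w\ge0:\ P_x(\{k:wP_{xk}\le\rho_{yk}\})\ge7/8\bigr\},\qquad\kappa=\frac1{1000N}.$$

**Lemma 5.** *Let ω be a distribution on states. For each y in its support, let X_y be a set with G_y(X_y) ≥ 3/10. Then some x satisfies*

$$\sum_y\omega_yw_{yx}\mathbf 1\{x\in X_y\}\ge\kappa.$$

*Proof.* Put p = ωG and p′ = ωρ = pP. Define two distributions on triples, omitting states with p′_k = 0:

$$\mathbb P(y,x,k)=\omega_yG_{yx}P_{xk},\qquad \mathbb P'(y,x,k)=p_xP_{xk}\,\omega_y\rho_{yk}/p'_k.$$

On the support of ℙ, their ratio is R = (G_{yx}/p_x)/(ρ_{yk}/p′_k).

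For a stochastic matrix A, let 𝓘(A) = Σ_y ω_y KL(A_y‖ωA) be its mutual information. Then KL(ℙ‖ℙ′) = 𝓘(G)−𝓘(ρ). Mutual information is convex in A, and 𝓘(P) ≤ Σ_y ω_y KL(P_y‖ḡ) ≤ ℓ. So (8.1) gives KL(ℙ‖ℙ′) ≤ ℓ/T, and

$$\mathbb P(R>2)\le2\|\mathbb P-\mathbb P'\|\le\sqrt{2\ell/T}\le1/400.$$

Also ℙ(g_k>100Np′_k) ≤ 1/100. Outside these two events, whose total probability is at most 1/80,

$$\frac{G_{yx}}{p_x}P_{xk}\le\frac{2\rho_{yk}}{p'_k}\,g_k\le200N\rho_{yk}.$$

By Markov's inequality, with probability at least 9/10 over (y,x), this bound fails on a set of k of P_x-measure at most 1/8. For such pairs, w_{yx} ≥ G_{yx}/(200Np_x). With probability at least 1/5, this holds together with x∈X_y. Therefore

$$\sum_xp_x\sum_y\omega_yw_{yx}\mathbf 1\{x\in X_y\}\ge\frac1{200N}\cdot\frac15=\kappa.\qquad\square$$

**Lemma 6.** *In polynomial time one can find a set I of at most (1+δ)N stable states with the following property. If y∈Y and ρ_y(Sᶜ)<η/8, then P_x(S) ≥ 1/2 for some x∈I.*

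*Proof.* For each y∈Y, keep a credit c_y and a measure ν_y, both initially zero. Call y *unfinished* while c_y<η. Put O_y = {k : ν_y(k)>ρ_{yk}}. Call x *admissible* for y if x is stable and P_x(O_y) ≤ 1/8.

To *assign* an admissible x to y, put x in I and add w_{yx} to c_y. Also add to ν_y the restriction of w_{yx}P_x to

$$\{k\notin O_y:\ w_{yx}P_{xk}\le\rho_{yk}\}.$$

This set has P_x-measure at least 3/4. At all times ν_y ≤ 2ρ_y, and ν_y has total mass at most c_y.

Suppose y is finished and every x assigned to it has P_x(S)<1/2. Then ν_y(Sᶜ) ≥ c_y/4 ≥ η/4, so ρ_y(Sᶜ) ≥ η/8. It therefore suffices to finish every y using at most (1+δ)N states.

*Available states.* If y is unfinished, then

$$\sum_xG_{yx}P_x(O_y)=\rho_y(O_y)\le\nu_y(O_y)<\eta.$$

By Lemma 2 and Markov's inequality, its admissible states have G_y-measure at least 9/10−8η ≥ 4/5.

Let θ_y be a median of w_{yx} under x∼G_y. Call x *light* for y if w_{yx} ≤ θ_y, and *heavy* if w_{yx} ≥ θ_y. The admissible light states have G_y-measure at least 3/10, and so do the admissible heavy states. Lemma 5, applied to the point mass at y and its light states, gives θ_y ≥ κ.

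Assigning admissible heavy states one at a time finishes y within k_y = ⌈η/θ_y⌉ steps. We precede this by a phase that shares states among the elements of Y₁ = {y∈Y : θ_y<η}. Outside Y₁ we have k_y=1.

*First phase.* Skip this phase if Y₁ is empty. Otherwise η>κ, and we run n = ⌈6η/κ⌉ ≤ 7η/κ = δN/2 rounds. For y∈Y₁, put

$$\beta_y=1-\frac{\kappa}{2\theta_y},\qquad Z_y=\prod\Bigl(1-\frac{w_{yx}}{2\theta_y}\Bigr),$$

where the product runs over the assignments to y so far. After t rounds, define

$$\Phi_t=\sum_{y\in Y_1\text{ unfinished}}4^{k_y}\beta_y^{\,n-t}Z_y.$$

Since k_y ≤ 2η/θ_y, each term of Φ₀ is at most exp((2 log 4−3)η/θ_y) ≤ 1. So Φ₀ ≤ |Y₁|.

In round t+1, if some y∈Y₁ is unfinished, apply Lemma 5 on the unfinished y∈Y₁. Take X_y to be the admissible light states, and take

$$\omega_y\ \propto\ 4^{k_y}\beta_y^{\,n-t-1}Z_y/(2\theta_y).$$

Assign the resulting x to every such y with x∈X_y. Then, with Z_y and the range of summation taken before the round,

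$$\Phi_{t+1}\le\sum_y4^{k_y}\beta_y^{\,n-t-1}Z_y\Bigl(1-\frac{w_{yx}\mathbf 1\{x\in X_y\}}{2\theta_y}\Bigr)\le\sum_y4^{k_y}\beta_y^{\,n-t}Z_y=\Phi_t.$$

*Second phase.* For 0 ≤ u ≤ 1 we have 1−u/2 ≥ 2⁻ᵘ. So an unfinished y∈Y₁ has $Z_y\ge2^{-c_y/\theta_y}\ge2^{-k_y}$, and it contributes at least $2^{k_y}\ge k_y$ to Φ_n. The sum of k_y over all unfinished y∈Y is therefore at most |Y₁|+|Y∖Y₁| = |Y|.

Finish these y with heavy states. By Lemma 4,

$$|I|\le\delta N/2+|Y|\le(1+\delta)N.$$

Finally, G is obtained by one matrix inversion. Since N ≤ m, the number of rounds and the exponents k_y are O(m). Each round searches over m states, and all quantities are rationals of polynomial length. □

**Proof of Proposition 1.** Use the vectors q_x for x∈I. The case λ=0 follows by letting λ↓0, so rescale to λ=1. Then GD ≤ D+T and ρD ≤ D+T+1.

Take j with D(j)=0. Since G_j·D ≤ T, Lemma 2 gives a stable x with D(x) ≤ 2T. Hence ρ_x·D ≤ 4T. By maximality of Y, some y∈Y has ‖ρ_y−ρ_x‖ ≤ η/16. For S = {D ≤ 100T/η},

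$$\rho_y(S^c)\le\eta/25+\eta/16<\eta/8.$$

Lemma 6 gives x′∈I with P_{x′}(S) ≥ 1/2. As D ≥ 0, Lemma 3 gives

$$q_{x'}\cdot D\le16\max_{z\in S}G_z\cdot D\le16(100T/\eta+T)=O(\delta^{-5}\log2N).\qquad\square$$

**Proof of Theorem 1.** Apply Proposition 1 to an optimal Π. For each v∈V, the vector D = F(v)**1**−f(v) satisfies its hypotheses, and q·D = F(v)−q·f(v). The last assertion follows from Lemma 1. □

**Proof of Corollary 1.** Move the interior point to the origin and write Q = {v : f_j(v) ≤ 1 ∀j} with f_j linear. Then F is the gauge of Q. Take V=Q.

The gauge of a polytope between Q and (1+ε)Q lies between F/(1+ε) and F. So s(ε) ≤ s. Theorem 1 gives averages whose maximum F′ is at least 1−K(s)ε wherever F=1. By homogeneity,

$$(1-K(s)\varepsilon)F\le F'\le F$$

everywhere. Take Q′ = {F′ ≤ 1}. □

## 9. Appendix B: Proofs in Section 4.

**Layered systems.** Fix H ≥ 2, nonempty sets X₀,…,X_{H−1} of size at most n₁, and an integer Δ ≥ 1. Put Γ = 2Δn₁ and J = 200Γ^{6H+4}.

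Layer t consists of the states X_t×[J]. For each t<H−1, x∈X_t and x′∈X_{t+1}, draw Δ independent uniform permutations of [J]. Each permutation π gives arcs (x,c)→(x′,π(c)).

Call a state of layer 0 *clean* if its ball of radius 3H in the underlying undirected multigraph induces a tree. Degrees are at most Γ, so exploring this ball reveals at most X = Γ^{3H+2} edges. Each leads to a previously seen state with conditional probability at most X/(J−X). A state therefore fails to be clean with probability at most 1/199. With probability at least 0.98, more than half of layer 0 is clean.

Give each state outside the last layer a nonempty list of *moves*, which are distributions on its out-neighbors. Add a sink ∗, and give each state of the last layer the single move to ∗. With m states in total and R = 8mH, define

$$f_z(v)=-v_z,\qquad V=\{v\in[0,R]^m:\ \nu\cdot v\le v_z+1\text{ for each move }\nu\text{ of each }z\}.$$

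For a set Z of non-sink states, let U_Z(z) be the largest probability of visiting Z from z. That is, U_Z=1 on Z, U_Z(∗)=0, and otherwise U_Z(z) = max_ν ν·U_Z over the moves of z.

**Lemma 7.** *Suppose more than half of layer 0 is clean. Suppose also that U_Z has mean at most 1/4 over layer 0 whenever |Z| ≤ r. Then s(H/4)>r.*

*Proof.* By Lemma 1, it suffices to consider at most r averages q·f. For each, put S_q = {z≠∗ : q(z) ≥ 1/(8m)}. Then q(S_q∪{∗}) ≥ 7/8.

The descendants of a clean state, including itself and excluding ∗, form a rooted tree. If S_q is nonempty and lies in such a tree, let z_q be the last common ancestor of S_q there.

This does not depend on the root. Two roots with a common descendant are within distance 2H, so both descendant trees lie in the ball of radius 3H about one of them. That ball is a tree, and z_q is the state of lowest layer in its smallest subtree containing S_q.

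Let Z be the set of the z_q. At least half of layer 0 has U_Z ≤ 1/2, so some clean y does. Define v as follows:

- v_∗ = H.
- For a descendant z of y in layer t, v_z = t+H if the path from y to z meets Z, and v_z = t+H·U_Z(z) otherwise.
- v_z = R at every other state.

The recursion for U_Z and the uniqueness of these paths show that v∈V. Also F(v) ≥ −v_y ≥ −H/2.

If S_q contains a non-descendant of y, then q·v ≥ R/(8m) = H. Otherwise v ≥ H on S_q∪{∗}, so q·v ≥ 7H/8. The error at v is thus at least 3H/8. □

**Proof of Theorem 2(1).** Let each X_t be a singleton and let Δ=H⁴. Give each state outside the last layer one move, along a uniformly chosen arc. A walk started uniformly on layer 0 is uniform on every layer. So U_Z has mean at most |Z|/J, and Lemma 7 gives s(H/4)>J/4.

The matrix of moves, with the sink fixed, is feasible for ℛ(1). A non-sink column has maximum at most 1/Δ unless its state has parallel incoming arcs. The expected number of such states is at most HΔ². For large H, with probability at least 0.9,

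$$N(1)\le HJ/\Delta+10H\Delta^2+1\le N:=2J/H^3.$$

Both conclusions hold for some draw. Since log N = Θ(H log H) and J/4 = NH³/8, the claim follows. □

**Label cover.** An instance consists of a biregular bipartite graph on A∪B, alphabets Σ and Σ′, and a map π_{ab}:Σ→Σ′ for each edge. Its value is the largest fraction of edges with π_{ab}(σ_a)=τ_b, over all labelings σ of A and τ of B.

We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; Feige, 1998). There is c>0 such that, for every r ≥ 1, a 3SAT formula of size n can be converted in time n^{O(r)} to an instance with alphabets of size at most 7ʳ. Its value is 1 if the formula is satisfiable, and at most ζ = 2^{−cr} otherwise.

For z∈[0,1]^{B×Σ′}, put

$$\Lambda(z)=\mathbb E_{a}\max_{\sigma\in\Sigma}\ \mathbb E_{b\sim a}\ z(b,\pi_{ab}(\sigma)).$$

If the value is at most ζ and the entries of z sum to at most L|B|, then

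$$\Lambda(z)\le2\sqrt{L\zeta}.\tag{9.1}$$

To see this, let t = √(L/ζ). At most a fraction L/t of the vertices b have Σ_τ z(b,τ)>t, and they carry the same fraction of the edges. Give every other b a random label, equal to τ with probability at least z(b,τ)/t. Give each a its maximizing label. The expected fraction of satisfied edges is at least (Λ(z)−L/t)/t, which proves (9.1).

**Proof of Theorem 2(2).** Take r = ⌈log n⌉. Duplicate all left vertices equally until |A| ≥ |B|/ζ. This preserves the value. For a constant e to be chosen, put

$$h=\lceil(\log n)^e\rceil,\qquad H=2h,\qquad\beta=\frac1{10h|\Sigma|},\qquad\Delta=\lceil4/\beta^2\rceil.$$

Build a layered system with X_t = A for even t and X_t = B×Σ′ for odd t. The moves are as follows.

- A state (a,c) has one move for each σ∈Σ. It picks a uniform neighbor b, then follows a uniform one of its Δ arcs to copies of (b,π_{ab}(σ)).
- A state in an odd layer other than the last follows a uniform outgoing arc.

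Then log m = O(h log² n). Let k = h|B|J+1, and let L be any fixed power of log n.

*Mixing.* With probability 1−o(1), every group π₁,…,π_Δ of permutations satisfies, for all u∈[0,1]^J with mean ū,

$$\mathbb E_c\Bigl|\frac1\Delta\sum_iu(\pi_i(c))-\bar u\Bigr|\le\beta.\tag{9.2}$$

Indeed, fix S,S′⊂[J]. By Hoeffding's (1963) bound for sampling without replacement, Σᵢ|πᵢ(S)∩S′| differs from its mean by more than βΔJ/2 with probability at most $2\exp(-\beta^2\Delta J/2)\le2\exp(-2J)$. Take a union bound over the 4^J pairs of sets and the at most Hn₁² groups. Then extend from indicators of S′ to all u by convexity, and split the c according to the sign in (9.2).

*Satisfiable case.* Take a labeling (σ,τ) that satisfies every edge. Let I* consist of the sink and all copies of the pairs (b,τ_b), so |I*| = k. Every state in an even layer has a move supported on I*. Every state in an odd layer moves to an even layer or to the sink. Hence $\min_{I^*}v\le\min v+2$ on V, and s(2) ≤ k.

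*Unsatisfiable case.* Let |Z| ≤ Lk ≤ L′|B|J, where L′ = 2hL. Let u_t be the mean of U_Z over layer 2t, with u_h=0. In layer 2t+1, let z(x) be the fraction of copies of x that lie in Z, and let Ū(x) be the mean of U_Z over these copies.

Permutations preserve the uniform measure, so Ū(x) ≤ z(x)+u_{t+1}. The set Z occupies at most a fraction L′ζ of layer 2t. Applying (9.2) for each σ, and then (9.1), gives

$$u_t\le L'\zeta+\Lambda(\bar U)+|\Sigma|\beta\le u_{t+1}+L'\zeta+2\sqrt{L'\zeta}+\frac1{10h}.$$

Here ζ is polynomially small in n, while h and L′ are polylogarithmic. So u₀ ≤ 1/4 for large n. With probability at least 0.9, Lemma 7 gives s(h/2)>Lk.

Choose e so that (h log² n)^{1−γ} = o(h), and then choose L to exceed (log k)^{C′}. The construction takes quasi-polynomial time. A distinguishing algorithm would therefore contradict the hypothesis.

*Polytopes.* Let p ≤ (|Σ|+2)m be the number of inequalities defining V. Define

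$$Q=\{(v,u,t):\ v\in V,\ u\in[0,1]^p,\ f_z(v)+5Ru_i\le t\le20R\ \ \forall z,i\},$$

with interior point ((R/2)**1**, (1/2)**1**, 10R). Each lower bound on t has slack 8R at this point. So dilation by 1+ε relaxes it by exactly 8Rε.

In the satisfiable case, keep only the lower bounds with z∈I*. This gives

$$s_Q\bigl(2/(8R)\bigr)\le k':=pk+3p+1\le5pk.$$

In the unsatisfiable case, let Q ⊂ Q′ ⊂ (1+h/(16R))Q. The facets of Q′ that bound t from below are graphs of affine functions a(v,u). On V×[0,1]ᵖ they approximate F(v)+5R maxᵢuᵢ with error at most h/2.

Let eᵢ be the ith unit vector. Say that a facet *serves* i if a(v,eᵢ) ≥ F(v)+5R−h/2 for some v∈V. This value is at least 3R. No facet serves two indices, because at the midpoint of the two witnesses the approximated function is at most 5R/2.

The facets serving i, restricted to u=eᵢ and lowered by 5R, approximate F within h/2. Therefore

$$s_Q\bigl(h/(16R)\bigr)\ge p\,s(h/2)>Lk'/5.$$

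Since log k′ = O(h log² n), the same choice of e and a large enough power L finish the proof. □

**Proof of Theorem 2(3).** Take r = ⌈(log n)ᵉ⌉ and k = |B|. Then log k = O(r log n), so L = ζ^{−o(1)} when e is a large enough constant. For large n, choose a rational λ with 2√(Lζ) ≤ λ<1/L.

Index the inequalities by j∈B×Σ′, and put

$$f_j(v)=-v_j,\qquad V=\{v\in[0,1]^{B\times\Sigma'}:\Lambda(v)\le\lambda\}.$$

With one auxiliary variable for each a∈A, this domain has a description of polynomial size.

In the satisfiable case, every v∈V has min_b v(b,τ_b) ≤ Λ(v) ≤ λ. As F ≤ 0, these k inequalities have error at most λ.

In the unsatisfiable case, (9.1) puts the indicator of any set I with |I| ≤ Lk in V. Since Λ(**1**)=1>λ, this set omits some index. Its error at its own indicator is therefore at least 1>Lλ. □

## 10. Appendix C: Proofs in Section 5.

**Proof of Theorem 3.** (1) The estimated criterion F̂ satisfies |F̂−F| ≤ λ_n. Subtracting λ_n from an optimal list for F gives a list for F̂ with error at most λ. Theorem 1 then bounds the number of rows.

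For any stochastic W, even one that depends on the data, Wb ≤ Wb̂+λ_n**1**. This gives the first inclusion. On the reported set, F̂ ≤ λ_n+K(s)λ. Hence F ≤ 2λ_n+K(s)λ, which gives the second.

(2) The hypothesis implies ε+ε_n ≤ 1/8. The estimated polytope Q̂ satisfies

$$(1-\varepsilon_n)Q\subset\hat Q\subset(1+\varepsilon_n)Q,\qquad \frac{(1+\varepsilon)(1+\varepsilon_n)}{1-\varepsilon_n}\le1+\varepsilon'.$$

Dilating an optimal approximation of Q by 1+ε_n shows that $s_{\hat Q}(\varepsilon')\le s$. Apply Corollary 1 to Q̂ and dilate the output by 1/(1−ε_n). The result contains Q and lies in (1+ε′)(1+2K(s)ε′)Q ⊂ (1+4K(s)ε′)Q. □

**Lemma 8.** *If ℋ is ε-determining for μ and μ/2 ≤ μ′ ≤ 2μ, then ℋ is 4ε-determining for μ′.*

*Proof.* Let ψ_y(h) be the maximum of h over φ⁻¹(y) minus its mean there. This function is nonnegative, sublinear and unchanged by adding constants. The support function of Q(μ)−c_μ is ψ_μ = Σ_y μ(y)ψ_y.

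By linear programming duality, ℋ is ε-determining exactly when each function e on 𝒰 can be written, up to an additive constant, as Σ_h α_h h with α ≥ 0 and

$$\sum_h\alpha_h\psi_\mu(h)\le(1+\varepsilon)\psi_\mu(e).$$

For such a representation, d_y = Σ_h α_hψ_y(h)−ψ_y(e) is nonnegative by sublinearity. Therefore

$$\sum_y\mu'(y)d_y\le2\sum_y\mu(y)d_y\le2\varepsilon\psi_\mu(e)\le4\varepsilon\psi_{\mu'}(e).$$

So the same representation works for μ′ with 4ε. □

**Proof of Theorem 4.** By the multiplicative Chernoff bounds, μ/2 ≤ μ̂ ≤ 2μ except with probability 2|𝒴|exp(−n min_yμ(y)/8) ≤ α.

On this event, Lemma 8 gives $s_{Q(\hat\mu)}(4\varepsilon)\le s$. Corollary 1, followed by normalizing and tightening its inequalities, gives at most (1+δ)s functions that are 8K(s)ε-determining for μ̂. A second use of Lemma 8 proves (1).

Condition on the first sample. Each h* takes values in [0,1]. Hoeffding's inequality and a union bound give $|(\hat\mu'-\mu)\cdot h^*|\le t$ for all h∈ℋ, except with probability α. This proves (2). □
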